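# Marginals compatible with a local Gaussian correlation; convexity, existence and implications for counterfactual distributions

Claude

*Autonomous unpublished manuscript*

Bivariate distribution regression (BDR) builds counterfactuals by attaching the local Gaussian correlation of one population to the marginals of another. The result can put negative mass on a rectangle. We ask which marginals a given local correlation can carry, and show that on the probit scale they always form a convex set that is closed under dilation. No smoothness is needed, so the outcomes can be discrete, continuous or mixed. The proof extends Ehrhard's inequality to rectangles that have a different correlation at each corner. We then characterize, by linear inequalities, the matrices and smooth surfaces that are the local correlation of some distribution. Certain simple patterns are impossible whatever the marginals. The convexity is lost if the local correlation is replaced by an odds ratio, or if a third outcome is added.

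## 1. Introduction

A bivariate distribution can be matched at each pair of thresholds by a Gaussian copula whose correlation depends on the thresholds. This local Gaussian representation (LGR) appears in Kolev, dos Anjos and Mendes (2006) and was brought to econometrics by Chernozhukov, Fernández-Val and Luo (2026). It underlies the BDR model of Chernozhukov, Fernández-Val, Meier, van Vuuren and Vella (2025), hereafter CFMVV. They exchange marginal and dependence coefficients between groups in order to split differences in intergenerational mobility into composition, sorting and marginal effects.

This exchange differs from the familiar exchange of copulas. A copula is indexed by ranks and can be combined with any marginals. The local correlation in BDR is indexed by outcome levels, and combining it with new marginals need not produce a distribution. Each local correlation therefore has its own set of compatible marginals, cut out by inequalities that involve alternating sums of bivariate normal probabilities. We study the shape of this set and when it is empty.

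Our main result is that the set is convex on the probit scale, for every local correlation with values in $(-1,1)$. Hence the marginal coefficients that can be paired with given BDR dependence coefficients form a convex set. When the covariates are excluded from the local correlation, a model that is valid at the extreme points of a compact covariate support is valid on its whole convex hull. Our second result is an exact criterion for the set to be nonempty, which describes the possible local correlations when the marginals are left free.

Earlier work recognizes that the LGR is constrained. Chernozhukov, Fernández-Val, Han and Wüthrich (2026, Section 2.3) state the monotonicity restrictions for a binary treatment and suggest testing them. Chernozhukov, Fernández-Val and Luo (2026, Section 2.3) observe that a local correlation which depends only on the outcome threshold must be constant if it is valid at every value of the selection index. Corollary 4.1 generalizes that observation. Incompatibility between marginal and association parameters is also familiar in contingency tables (Dale, 1986; Bergsma and Rudas, 2002). We are not aware of an earlier convexity result for the compatible marginals, or of a characterization of the possible local correlations.

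With a constant correlation, a cell probability is the Gaussian measure of a convex set. Its concavity properties in the thresholds then follow from Ehrhard (1983); Pratt (1981) gives the related result for ordered probit likelihoods. With four different corner correlations, the cell has in general no such interpretation. We deform it into a cell that does, and control concavity along the deformation.

Section 2 defines the compatible marginals. Sections 3 and 4 treat convexity and existence. Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

## 2. Compatible Marginals

Let $\phi$ and $\Phi$ be the standard normal density and distribution, and let $\Phi_2(\cdot,\cdot;r)$ be the standard bivariate normal distribution with correlation $r$. The BDR model is
$$
F_{Y,W\mid X}(y,w\mid x)=\Phi_2\big(x'\mu_y,\,x'\nu_w;\,g(x'\delta_{yw})\big),\tag{2.1}
$$
where we take a link $g$ with values in $(-1,1)$, such as $\tanh$. The counterfactuals of CFMVV take $\mu$, $\nu$ and $\delta$ from different groups and average (2.1) over $x$.

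We first hold $x$ fixed. Let $\mathcal Y,\mathcal W\subset\mathbb R$ be arbitrary nonempty sets of thresholds, and let $\rho:\mathcal Y\times\mathcal W\to(-1,1)$ be an arbitrary function. For a pair $m=(a,b)$ of real functions on $\mathcal Y$ and $\mathcal W$, define
$$
F_m(y,w):=\Phi_2\big(a(y),b(w);\rho(y,w)\big).
$$
Set $F_m(y,\infty)=\Phi(a(y))$, $F_m(\infty,w)=\Phi(b(w))$ and $F_m(\infty,\infty)=1$, and set $F_m=0$ when an argument is $-\infty$.

Grids $y_1<\dots<y_J$ and $w_1<\dots<w_K$, completed by $\pm\infty$, generate the $(J+1)\times(K+1)$ transition matrix
$$
T_{jk}(m):=F_m(y_j,w_k)-F_m(y_{j-1},w_k)-F_m(y_j,w_{k-1})+F_m(y_{j-1},w_{k-1}).
$$
The set of *compatible marginals* is
$$
\mathcal M(\rho):=\{m:\ T(m)\text{ has nonnegative entries for every pair of grids}\}.
$$
It is closed under pointwise limits, and its members are nondecreasing. For finite threshold sets, $m\in\mathcal M(\rho)$ means that $T(m)$ is a probability table. When $\mathcal Y=\mathcal W=\mathbb R$ and $\Phi(a)$, $\Phi(b)$ are distribution functions, it means that $F_m$ is a joint distribution with these marginals.

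It is convenient to work with the angle $\tau:=\arcsin\rho$ and the scores
$$
z(a,b,\tau):=\frac{b-a\sin\tau}{\cos\tau},\qquad \tilde z(a,b,\tau):=\frac{a-b\sin\tau}{\cos\tau}.
$$
A dot denotes the derivative of a function of one variable. When $a$, $b$ and $\tau$ are smooth,
$$
\partial_yF_m=\phi(a)\big[\dot a\,\Phi(z)+\phi(z)\,\partial_y\tau\big],\tag{2.2}
$$
$$
\partial_{yw}F_m=\phi(a)\phi(z)\Big[\frac{PQ}{\cos\tau}+\partial_{yw}\tau\Big],\qquad P:=\dot a-z\,\partial_y\tau,\quad Q:=\dot b-\tilde z\,\partial_w\tau.\tag{2.3}
$$

The factorization (2.3) motivates our results. The terms $P$ and $Q$ are linear in $m$, and the set $\{P\geqslant0,\ Q\geqslant0,\ PQ\geqslant c\}$ is convex for every $c$. This does not settle the general case, because interpolating two tables that share their local correlations produces two different surfaces $\tau$.

## 3. Convexity

### 3.1. Main Results

**Theorem 3.1 (Convexity and Dilation).** *Let $\rho:\mathcal Y\times\mathcal W\to(-1,1)$ be any function. If $m^0,m^1\in\mathcal M(\rho)$, then*
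$$
c_0m^0+c_1m^1\in\mathcal M(\rho)\quad\text{for all } c_0,c_1\geqslant0 \text{ with } c_0+c_1\geqslant1 .
$$

The bound $c_0+c_1\geqslant1$ cannot be lowered when $\rho$ is nonconstant and $\mathcal M(\rho)$ is nonempty, because $\mathcal M(\rho)$ is then a closed set that excludes the origin.

The theorem rests on an inequality for a single cell. Fix $y_1<y_2$ and $w_1<w_2$, and let $D(m):=T_{22}(m)$ be the mass of $(y_1,y_2]\times(w_1,w_2]$. With $\tau_{jk}:=\tau(y_j,w_k)$, let
$$
\Delta:=\tau_{11}-\tau_{12}-\tau_{21}+\tau_{22}.
$$

**Theorem 3.2 (Ehrhard Inequality with Local Correlations).** *If $\Delta\leqslant0$, then $m\mapsto\Phi^{-1}(D(m))$ is concave on $\mathcal M(\rho)$, where $\Phi^{-1}(0):=-\infty$. If $\Delta>0$, then $D>0$ on $\mathcal M(\rho)$.*

**Comment 3.1.** Concavity can fail for arbitrarily small $\Delta>0$. Take $\tau_{22}=\varepsilon^2$ with the other three angles zero, and let both $a$ and $b$ take the values $(0,\varepsilon t)$. For fixed $t>0$ and small $\varepsilon$ these marginals are compatible, and $D=\varepsilon^2(1+t^2)/(2\pi)+o(\varepsilon^2)$. This is not even log-concave in $t\in(0,1)$.

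### 3.2. Counterfactual Distributions

We call $(\mu,\nu,\delta)$ *coherent at $x$* if the marginal indexes in (2.1) are compatible with $(y,w)\mapsto g(x'\delta_{yw})$. These indexes are linear in the coefficients for fixed $x$, and linear in $x$ for fixed coefficients. Theorem 3.1 therefore gives the following result.

**Corollary 3.1 (Coherent Coefficients and Covariates).** *(i) For any $\delta$ and any set $\mathcal X$, the pairs $(\mu,\nu)$ such that $(\mu,\nu,\delta)$ is coherent at every $x\in\mathcal X$ form a convex set. (ii) Suppose that $x=(x_1,x_2)$ and that $x'\delta_{yw}$ does not involve $x_2$. Then, for each $x_1$, the values of $x_2$ at which the model is coherent form a convex set.*

Suppose that we hold $\delta$ at its value in group 0 and move the marginal coefficients linearly toward those of group 1. By part (i), the counterfactual is coherent on a closed initial segment of the path and nowhere beyond it. On a finite grid there is a unique coherent pair $(\mu,\nu)$ nearest in Euclidean distance to that of group 1. Maximizing the sum of the marginal probit log-likelihoods subject to coherency with $\delta$ is a convex problem.

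Part (ii) applies to the entire covariate vector when $\rho$ does not depend on $x$. This is the specification of Fernández-Val, van Vuuren and Vella (2026), and one of those estimated by CFMVV.

## 4. Existence

### 4.1. Finite Grids

Let $\mathcal Y=\{y_1<\dots<y_J\}$ and $\mathcal W=\{w_1<\dots<w_K\}$. The local correlation of a table is then the matrix of its tetrachoric correlations at all cut points. Write $a_j=a(y_j)$ and $b_k=b(w_k)$, and consider the homogeneous linear system
$$
\begin{aligned}
a_{j+1}\cos s-a_j\cos t&>b_k\sin(t-s)&&\text{whenever }(\tau_{jk},s,t,\tau_{j+1,k})\text{ is monotone},\\
b_{k+1}\cos s-b_k\cos t&>a_j\sin(t-s)&&\text{whenever }(\tau_{jk},s,t,\tau_{j,k+1})\text{ is monotone}.
\end{aligned}\tag{4.1}
$$
Here monotone means nondecreasing or nonincreasing.

**Theorem 4.1 (Attainable Matrices).**

*(i) $m$ solves (4.1) if and only if all the entries of $T(\lambda m)$ are positive for all large $\lambda$.*

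*(ii) $\mathcal M(\rho)\neq\emptyset$ if and only if (4.1) has a solution.*

*(iii) Let $m\in\mathcal M(\rho)$. Then $m+cv\in\mathcal M(\rho)$ for all $c\geqslant0$ if and only if $v$ solves (4.1) with weak inequalities.*

Each inequality in (4.1) involves only two adjacent correlations. Thus the constraints from the interior cells restrict the marginals, but they add no restriction on $\rho$ itself. Part (iii) also gives a linear sufficient condition for a coherent counterfactual: the difference between the two groups' marginal indexes solves the weak form of (4.1).

**Corollary 4.1 (Rigidity).** *For arbitrary $\mathcal Y$ and $\mathcal W$, the set $\mathcal M(\rho)$ contains a full line if and only if $\rho$ is constant.*

Every nonconstant local correlation is therefore broken by some shift of the probit marginals. In particular, suppose that a regressor ranges over $\mathbb R$, is excluded from $\rho$ and moves at least one marginal. Then the conditional local correlation must be constant in $(y,w)$.

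### 4.2. Smooth Surfaces

CFMVV leave the dependence unrestricted on a central region of thresholds. The next result covers such a region. We write $u_+:=\max(u,0)$.

**Theorem 4.2 (Attainable Surfaces).** *Let $\mathcal Y=\mathcal W=[0,1]$ and let $\rho$ be twice continuously differentiable. Then $\mathcal M(\rho)\ne\emptyset$ if and only if there are Lipschitz functions $a$ and $b$ such that, for almost every $(y,w)$,*
$$
\dot a\geqslant1+(z\,\partial_y\tau)_+,\qquad \dot b\geqslant1+(\tilde z\,\partial_w\tau)_+ .\tag{4.2}
$$

## 5. Analytical Illustration

### 5.1. An Impossible Sorting Pattern

**Corollary 5.1 (Checkerboard).** *Let $J,K\geqslant3$ be odd and let $0<r<1$. The matrix $\rho_{jk}=(-1)^{j+k}r$ is the local correlation of some distribution if and only if*
$$
r^2(J-1)(K-1)<1 .
$$

For example, no pair of random variables has local correlations that alternate between $1/2$ and $-1/2$ on a $3\times3$ grid, wherever the thresholds are placed. On a $99\times99$ grid an amplitude of $1/98$ is already impossible.

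### 5.2. Discussion

Three examples mark the limits of Theorem 3.1.

*Odds ratios.* Other copula families also yield local representations, but the choice matters for convexity. Consider the global odds ratios of Dale (1986), with marginals $G(a)$ and $G(b)$ for any increasing bijection $G:\mathbb R\to(0,1)$. Take $J=2$, $K=1$, $G(a_1)=1/2$, and odds ratios $\psi>1$ at $y_1$ and $1$ at $y_2$. Let $C_\psi$ be the copula with constant odds ratio $\psi$. The table is nonnegative exactly when
$$
G(a_2)\geqslant C_\psi(1/2,G(b))/G(b).
$$
The right side moves from $\psi/(1+\psi)$ to $1/2$ as $b$ crosses $\mathbb R$. The compatible pairs $(b,a_2)$ thus form the epigraph of a bounded nonconstant function on $\mathbb R$, which is not convex for any $G$.

*Three outcomes.* Use the trivariate normal distribution, and give outcome $i$ the two probit thresholds $0$ and $\varepsilon t_i$. Let the correlation of outcomes $i$ and $j$ be $\varepsilon^2c_{ij}$ when both are at their upper threshold, and zero otherwise. Take $c_{12}=1$ and $c_{13}=c_{23}=-1$. An expansion in the correlations $r_{ij}$ gives
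$$
F=\prod_i\Phi(a_i)+\sum_{i<j}r_{ij}\phi(a_i)\phi(a_j)\Phi(a_k)+O(\varepsilon^4),
$$
where $k$ is the remaining index.

For small $\varepsilon$, the cells with at most one outcome in its middle class are positive. A cell with exactly $i$ and $j$ in their middle classes has leading term $\varepsilon^2\phi(0)^2(t_it_j+c_{ij})/2$. The central cell has leading term $\varepsilon^3\phi(0)^3(t_1t_2t_3+t_3-t_1-t_2)$. All these terms are positive at $t=(1,1,1.01)$ and at $t=(2,2,0.81)$. At the midpoint the last bracket equals $-0.0425$.

*Covariates in $\rho$.* The exclusion in Corollary 3.1(ii) is needed. Take $J=2$, $K=1$, $a_1=b=0$, $\rho_1=\tanh(x-1)$ and $\rho_2=\tanh(x+1)$. By Lemma A.1, coherency means $a_2\geqslant A_x$ for some $A_x>0$. Since $\int_{\tau_1}^{\tau_2}|\tan\tau|\,\mathrm d\tau\leqslant2$, Gronwall's inequality applied to (A.5) gives $A_x\leqslant2\phi(0)e^2(\tau_2-\tau_1)$. This bound vanishes as $x\to\pm\infty$. With $a_2=A_0/2$, the model is coherent for all large $|x|$ but not at $x=0$.

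## 6. Conclusion

The marginals that can be attached to a local Gaussian correlation form a convex set on the probit scale, which is the scale on which BDR is linear. On finite grids and for smooth surfaces, linear inequalities decide whether this set is empty. The convexity gives a reason to prefer the Gaussian representation to the odds ratio representation when dependence is moved between populations.

Our results concern conditional distributions with $|\rho|<1$. Coherency at every $x$ is sufficient for the averaged counterfactual to be a distribution, but it is not necessary. We have not studied the sampling properties of estimators that impose coherency.

## Appendix A. Proofs

### A.1. Notation and Auxiliary Results

A superscript $\theta\in[0,1]$ denotes the combination with weights $1-\theta$ and $\theta$ of the objects with superscripts $0$ and $1$. All the angles $\tau$ lie in $(-\pi/2,\pi/2)$.

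Let $H(a,b,\tau):=\Phi_2(a,b;\sin\tau)$. The derivative of $\Phi_2$ in the correlation is the bivariate normal density (Plackett, 1954). Hence
$$
\partial_aH=\phi(a)\Phi(z),\quad \partial_\tau H=\phi(a)\phi(z),\quad \partial_\tau z=-\frac{\tilde z}{\cos\tau},\quad \partial_\tau\tilde z=-\frac{z}{\cos\tau}.\tag{A.1}
$$
The first two identities give (2.2). By the third, the total derivative of $z$ in $w$ is $Q/\cos\tau$, which gives (2.3).

We use two classical inequalities. First, if $\gamma$ is the standard Gaussian measure on $\mathbb R^2$ and $C^0,C^1$ are convex sets, then (Ehrhard, 1983)
$$
\Phi^{-1}\big(\gamma((1-\theta)C^0+\theta C^1)\big)\geqslant(1-\theta)\Phi^{-1}(\gamma(C^0))+\theta\,\Phi^{-1}(\gamma(C^1)).
$$
Second, the normal hazard $h(z):=\phi(z)/\Phi(-z)$ is convex and satisfies $0<\dot h<1$ (Sampford, 1953). Since $\dot h=h(h-z)$, it follows that
$$
z_+<h(z)\leqslant z_++h(0),\qquad h(\lambda z)<\lambda h(z)\quad\text{for }\lambda>1.\tag{A.2}
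$$
For the last inequality, use $h(\lambda z)\leqslant h(z)+(\lambda-1)z_+$.

Define $\Psi(\sigma,z):=\max\{\sigma h(z),-\sigma h(-z)\}$. By (2.2),
$$
0\leqslant\partial_yF_m\leqslant\partial_y\Phi(a)\iff\dot a\geqslant\Psi(\partial_y\tau,z).\tag{A.3}
$$

Two grid points with the same $w$ generate a $3\times2$ matrix, which depends on $(a_1,a_2,b)$ and two angles $\tau_1,\tau_2$. We say that the *edge condition* holds if this matrix is nonnegative, and that it holds *strictly* if the matrix is positive. The same definitions and results apply, with $(a,z)$ and $(b,\tilde z)$ interchanged, to two points with the same $y$.

**Lemma A.1 (Edges).** *Fix $\tau_1$ and $\tau_2$.*

*(i) There is a convex function $A:\mathbb R^2\to\mathbb R$ such that the edge condition is $a_2\geqslant A(a_1,b)$ and the strict edge condition is $a_2>A(a_1,b)$.*

*(ii) If $\tau_1=\tau_2$, then $A(a_1,b)=a_1$. Otherwise $A(a_1,b)>a_1$, and $A(\lambda a_1,\lambda b)<\lambda A(a_1,b)$ for $\lambda>1$.*

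*(iii) The strict edge condition implies*
$$
\tilde z(a_2,b,t)>\tilde z(a_1,b,s)\quad\text{whenever }(\tau_1,s,t,\tau_2)\text{ is monotone}.\tag{A.4}
$$
*Conversely, (A.4) implies the strict edge condition at $\lambda(a_1,a_2,b)$ for all large $\lambda$.*

The monotonicity in (A.4) is analogous to that of the normalizing transformations of an implied volatility smile (Fukasawa, 2012), which also rests on the Mills ratio bound.

*Proof.* Replacing $(b,\tau)$ by $(-b,-\tau)$ swaps the two columns and leaves $\tilde z$ unchanged. We may therefore assume $\tau_1\leqslant\tau_2$.

(i) Let $L:=\Phi(a)-H$, which increases strictly in $a$ and decreases strictly in $\tau$. Four entries of the matrix are Gaussian quadrant probabilities and are positive. The other two are
$$
H(a_2,b,\tau_2)-H(a_1,b,\tau_1)\quad\text{and}\quad L(a_2,b,\tau_2)-L(a_1,b,\tau_1).
$$
Let $\alpha$ solve
$$
\dot\alpha(\tau)=h\big(z(\alpha(\tau),b,\tau)\big),\qquad\alpha(\tau_1)=a_1.\tag{A.5}
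$$
The right side is globally Lipschitz in $\alpha$, so the solution exists on $[\tau_1,\tau_2]$. Put $A(a_1,b):=\alpha(\tau_2)\geqslant a_1$. For any smooth path $\beta$, (A.1) gives
$$
\frac{\mathrm d}{\mathrm d\tau}L(\beta,b,\tau)=\phi(\beta)\Phi(-z)\,[\dot\beta-h(z)],\qquad z=z(\beta,b,\tau).\tag{A.6}
$$
Thus $L$ is constant along $\alpha$, and the second entry has the sign of $a_2-A$. The first entry is nonnegative if $a_2\geqslant A$ and positive if $a_2>A$, because $H$ increases strictly in $a$ and $\tau$.

For convexity, let $\alpha^i$ solve (A.5) with data $(a_1^i,b^i)$, for $i=0,1$. Since $h$ is convex and $z$ is linear in $(a,b)$, we have $\dot\alpha^\theta\geqslant h(z(\alpha^\theta,b^\theta,\tau))$. By (A.6), $L$ is nondecreasing along $\alpha^\theta$. Hence $\alpha^\theta(\tau_2)\geqslant A(a_1^\theta,b^\theta)$.

(ii) The first two claims follow from $h>0$. For the third, apply (A.6) to $(\lambda\alpha,\lambda b)$ and use $\lambda h(z)>h(\lambda z)$.

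(iii) Along (A.5), $\alpha$ increases. So does $\tilde z(\alpha,b,\tau)$, whose derivative is $(h(z)-z)/\cos\tau$. If $a_2>A$ and $s\leqslant t$, then
$$
\tilde z(a_2,b,t)>\tilde z(\alpha(t),b,t)\geqslant\tilde z(\alpha(s),b,s)\geqslant\tilde z(a_1,b,s).
$$

For the converse, $A(\lambda a_1,\lambda b)/\lambda$ is the terminal value of the solution of $\dot\alpha=h(\lambda z)/\lambda$ started at $a_1$. By (A.2) and Gronwall's inequality, it converges to $\alpha_\infty(\tau_2)$, where $\dot\alpha_\infty=z_+$ and $\alpha_\infty(\tau_1)=a_1$.

We claim that $z>0$ along $\alpha_\infty$ on at most one interval. Take a maximal such interval, with endpoints $s<t$. On it $\tilde z$ equals a constant $c$, so
$$
\alpha_\infty=b\sin\tau+c\cos\tau,\qquad z=b\cos\tau-c\sin\tau,\qquad (b,c)\neq(0,0).
$$
If $t<\tau_2$, then $t$ is a simple zero of this last sinusoid, whose derivative is $-\alpha_\infty$. Hence $\alpha_\infty(t)>0$, and $b-\alpha_\infty(t)\sin\tau\leqslant0$ for $\tau\geqslant t$. By uniqueness of solutions, $\alpha_\infty$ stays constant after $t$. This proves the claim.

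Outside that interval $\alpha_\infty$ is constant. Therefore $\tilde z(\alpha_\infty(\tau_2),b,t)=\tilde z(a_1,b,s)$, where we take $s=t$ if there is no such interval. Now (A.4) gives $a_2>\alpha_\infty(\tau_2)$. ∎

**Comment A.1.** If $m$ satisfies the edge conditions at all adjacent points of a finite grid, then it is a limit of points that satisfy them strictly. Multiplying $m$ by $\lambda>1$ makes strict every condition with unequal angles. Adding $\varepsilon j$ to $a_j$ and $\varepsilon k$ to $b_k$, for small $\varepsilon>0$, then makes the others strict.

For the rest of this subsection, $J=K=2$ and $m=(a_1,a_2,b_1,b_2)$. Let $\mathcal E$ be the set where the four edge conditions hold strictly. By Lemma A.1 it is open, convex and closed under multiplication by $\lambda\geqslant1$. The set where all nine entries of $T(m)$ are positive is
$$
\mathcal V:=\{m\in\mathcal E:D(m)>0\}.
$$

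**Lemma A.2 (Dilation).** *Suppose that $m$ satisfies the four edge conditions, with $a_1<a_2$ and $b_1<b_2$. Then:*

*(i) $\lambda m\in\mathcal E$ for all $\lambda>1$;*

*(ii) $D(\lambda m)>0$ for all large $\lambda$;*

*(iii) if $D(m)\geqslant0$, then $D(\lambda m)>0$ for all $\lambda>1$;*

*(iv) if $D(m)\leqslant0$, then $\Delta<0$.*

*Proof.* Part (i) follows from Lemma A.1(ii). For the rest we use the bilinear interpolation from the proof of Sklar's theorem (Nelsen, 2006), which Quesada-Molina and Sempi (2005) apply to quasi-copulas.

On $R:=[a_1,a_2]\times[b_1,b_2]$, let $F(y,w)$ be the function that is bilinear in $(\Phi(y),\Phi(w))$ and equals $H(a_j,b_k,\tau_{jk})$ at the corners. The functions
$$
F,\qquad \Phi(y)-F,\qquad \Phi(w)-F,\qquad 1-\Phi(y)-\Phi(w)+F
$$
are bilinear in the same variables and positive at the corners, hence positive on $R$. So $F$ lies strictly between the Fréchet bounds. By the implicit function theorem, $F=H(y,w,\tau(y,w))$ for a smooth function $\tau$ with corner values $\tau_{jk}$.

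The ratio $\partial_yF/\phi(y)$ is a convex combination of the two numbers
$$
\frac{F(a_2,b_k)-F(a_1,b_k)}{\Phi(a_2)-\Phi(a_1)},\qquad k=1,2,
$$
which lie in $[0,1]$ by the edge conditions. By (A.3), $\Psi(\partial_y\tau,z)\leqslant1$. Since $\Psi(\sigma,z)>\sigma z$ for $\sigma\ne0$, we get $P=1-z\,\partial_y\tau>0$ on $R$. In the same way $Q>0$ on $R$.

Applying (2.3) to $H(\lambda y,\lambda w,\tau(y,w))$ gives
$$
D(\lambda m)=\int_R\phi(\lambda y)\phi(\lambda z)\Big[\frac{\lambda^2PQ}{\cos\tau}+\partial_{yw}\tau\Big]\mathrm dy\,\mathrm dw .
$$
Part (ii) follows by compactness of $R$. At $\lambda=1$ the bracket has the sign of $D(m)$ everywhere, because $\partial_{yw}F$ is a positive multiple of $D(m)$. This gives (iii). If $D(m)\leqslant0$, it also gives $\partial_{yw}\tau<0$ on $R$, and integration yields (iv). ∎

The next lemma averages inverse functions, a device that goes back to Henstock and Macbeath (1953).

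**Lemma A.3 (Strips).** *Let $\sigma_1,\sigma_2\in\mathbb R$. For $i=0,1$, suppose that $z_1^i<z_2^i$ and*
$$
0<c^i\Phi(z_1^i)+\sigma_1\phi(z_1^i)=c^i\Phi(z_2^i)+\sigma_2\phi(z_2^i)<c^i .
$$
*Then $c^\theta\Phi(z_2^\theta)+\sigma_2\phi(z_2^\theta)\geqslant c^\theta\Phi(z_1^\theta)+\sigma_1\phi(z_1^\theta)$.*

*Proof.* Let $\kappa^i$ be the common value in the hypothesis, and define
$$
s^i(z):=\frac{\kappa^i-c^i\Phi(z)}{\phi(z)}=\frac{\kappa^i}{h(z)}-\frac{c^i-\kappa^i}{h(-z)}.
$$
The second expression shows that $\dot s^i<0$, and the first shows that $\dot s^i=zs^i-c^i$. Since $s^i(z^i_k)=\sigma_k$, we have $\sigma_2<\sigma_1$. The inverse $\zeta^i$ of $s^i$ satisfies, on $[\sigma_2,\sigma_1]$,
$$
-\dot\zeta^i(\sigma)=\frac1{c^i-\sigma\zeta^i(\sigma)}>0 .
$$
Hence $c^\theta-\sigma\zeta^\theta>0$, and convexity of $u\mapsto1/u$ gives $-\dot\zeta^\theta\geqslant1/(c^\theta-\sigma\zeta^\theta)$. It follows that
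$$
\frac{\mathrm d}{\mathrm d\sigma}\big[c^\theta\Phi(\zeta^\theta)+\sigma\phi(\zeta^\theta)\big]=\phi(\zeta^\theta)\big[1+(c^\theta-\sigma\zeta^\theta)\dot\zeta^\theta\big]\leqslant0 .
$$
Comparing the values at $\sigma_2$ and $\sigma_1$ completes the proof. ∎

**Lemma A.4 (Local Concavity).** *If $\Delta\leqslant0$, then $\Phi^{-1}\circ D$ is concave on a ball around each point of $\mathcal V$.*

*Proof.* **Step 1.** (The case $\Delta=0$). We can write $\tau_{jk}=\omega_j+\chi_k$. The unit vectors $e_j:=(\cos\omega_j,\sin\omega_j)$ and $f_k:=(\sin\chi_k,\cos\chi_k)$ satisfy $e_j\cdot f_k=\sin\tau_{jk}$. For $v\in\mathbb R^2$, let $\xi_j:=e_j\cdot v-a_j$ and $\eta_k:=f_k\cdot v-b_k$. Then
$$
D(m)=\int\big(1\{\xi_2\leqslant0\}-1\{\xi_1\leqslant0\}\big)\big(1\{\eta_2\leqslant0\}-1\{\eta_1\leqslant0\}\big)\,\mathrm d\gamma(v).
$$

We show that the integrand is an indicator when $m\in\mathcal E$. Write $\tilde z_{jk}:=\tilde z(a_j,b_k,\tau_{jk})$, and let $s_k$ be the coordinate of $v$ along $(\cos\chi_k,-\sin\chi_k)$. Then $\xi_j=\eta_k\sin\tau_{jk}+(s_k-\tilde z_{jk})\cos\tau_{jk}$, and so
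$$
\frac{\xi_1}{\cos\tau_{1k}}-\frac{\xi_2}{\cos\tau_{2k}}=(\tilde z_{2k}-\tilde z_{1k})+\eta_k(\tan\tau_{1k}-\tan\tau_{2k}),\qquad k=1,2.
$$
By (A.4), $\tilde z_{2k}>\tilde z_{1k}$. If the first factor of the integrand is $-1$, then $\xi_1\leqslant0<\xi_2$, which forces $\eta_k(\tan\tau_{1k}-\tan\tau_{2k})<0$ for both $k$. The difference $\tau_{1k}-\tau_{2k}$ does not depend on $k$. Hence $\eta_1$ and $\eta_2$ have the same strict sign, and the second factor vanishes. By symmetry, the first factor vanishes when the second is $-1$.

Thus on $\mathcal E$ we have $D(m)=\gamma(C(m))$, where
$$
C(m):=\{v:\ \xi_2\leqslant0<\xi_1,\ \eta_2\leqslant0<\eta_1\}.
$$
These sets are convex, and $C(m^\theta)\supset(1-\theta)C(m^0)+\theta C(m^1)$. Also $\mathcal V=\mathcal E$ by Lemma A.2(iv). Ehrhard's inequality shows that $\Phi^{-1}\circ D$ is concave on all of $\mathcal V$.

**Step 2.** (Deforming the table). Let $\Delta<0$, let $\bar m=(\bar a_1,\bar a_2,\bar b_1,\bar b_2)\in\mathcal V$, and put $p_{jk}:=T_{jk}(\bar m)$. For $t\in[0,1]$, form a table $p(t)$ by moving mass $(1-t)p_{21}$ from entry $(2,1)$ to $(3,1)$, and mass $(1-t)p_{23}$ from entry $(2,3)$ to $(3,3)$.

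The corner entries stay positive, so the LGR of $p(t)$ is well defined and smooth on $[0,1]$. Only $a_2$, $\tau_{21}$ and $\tau_{22}$ change. Denote their values by $\bar\alpha(t)$, $\tau_1(t)$ and $\tau_2(t)$. They satisfy
$$
\begin{aligned}
\Phi(\bar\alpha)&=\Phi(\bar a_1)+p_{22}+t(p_{21}+p_{23}),\\
H(\bar\alpha,\bar b_1,\tau_1)&=H(\bar a_1,\bar b_1,\tau_{11})+tp_{21},\\
L(\bar\alpha,\bar b_2,\tau_2)&=L(\bar a_1,\bar b_2,\tau_{12})+tp_{23}.
\end{aligned}\tag{A.7}
$$
At $t=0$ we have $\bar\alpha>\bar a_1$, so the last two equations give $\tau_1(0)<\tau_{11}$ and $\tau_2(0)>\tau_{12}$. The function
$$
\Delta(t):=\tau_{11}-\tau_{12}-\tau_1(t)+\tau_2(t)
$$
is therefore positive at $0$ and negative at $1$. Choose $t_0\in(0,1)$ with $\Delta(t_0)=0$. All the entries of $p(t)$ are positive on $[t_0,1]$. Let $D_t$ and $\mathcal V_t$ denote $D$ and $\mathcal V$ for the angles at time $t$.

**Step 3.** (Deforming the nearby tables). For any $(a_1,b_1,b_2)$ and any smooth path $\beta$, write $z_k:=z(\beta(t),b_k,\tau_k(t))$. By (A.1),
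$$
\frac{\mathrm d}{\mathrm dt}D_t(a_1,\beta,b_1,b_2)=\phi(\beta)\Big\{\big[\dot\beta\,\Phi(z_2)+\dot\tau_2\phi(z_2)\big]-\big[\dot\beta\,\Phi(z_1)+\dot\tau_1\phi(z_1)\big]\Big\}.\tag{A.8}
$$
Setting (A.8) to zero defines a smooth differential equation for $\beta$ on the region $z_1<z_2$.

For the parameters $(\bar a_1,\bar b_1,\bar b_2)$, the path $\beta=\bar\alpha$ keeps $D_t$ equal to $p_{22}$. Throughout $[t_0,1]$ it also satisfies
$$
z_1<z_2,\qquad0<\dot\beta\,\Phi(z_1)+\dot\tau_1\phi(z_1)<\dot\beta.\tag{A.9}
$$
The first inequality is (A.4), with the outcomes interchanged, for the positive table $p(t)$. For the others, differentiate the first two lines of (A.7). After multiplication by $\phi(\bar\alpha)$, the inequalities read $0<p_{21}<p_{21}+p_{23}$.

Solutions depend continuously on their data. So there is a ball $B\subset\mathcal V$ around $\bar m$ such that, for each $m\in B$, the solution with $\beta(1)=a_2$ exists on $[t_0,1]$ and satisfies (A.9), and
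$$
n(m):=(a_1,\beta(t_0),b_1,b_2)\in\mathcal V_{t_0}.
$$
By construction $D_{t_0}(n(m))=D(m)$.

**Step 4.** (Comparison). Take $m^0,m^1\in B$, with solutions $\beta^0,\beta^1$, and put $n^i:=n(m^i)$. At each $t$, apply Lemma A.3 with $c^i=\dot\beta^i(t)$ and $\sigma_k=\dot\tau_k(t)$. Since $z_k$ is linear in $(\beta,b_k)$, the lemma shows that (A.8) is nonnegative along $(a_1^\theta,\beta^\theta,b_1^\theta,b_2^\theta)$. Integrating over $[t_0,1]$ gives $D(m^\theta)\geqslant D_{t_0}(n^\theta)$.

Step 1 applies to $D_{t_0}$. Hence
$$
\Phi^{-1}(D(m^\theta))\geqslant\Phi^{-1}(D_{t_0}(n^\theta))\geqslant(1-\theta)\Phi^{-1}(D(m^0))+\theta\,\Phi^{-1}(D(m^1)).\qquad∎
$$

### A.2. Proof of Theorems 3.1 and 3.2

For Theorem 3.1 it suffices to show that $\mathcal M(\rho)$ is convex and closed under multiplication by $\lambda\geqslant1$. Each entry of a transition matrix involves at most two finite thresholds of each outcome, so it is enough to treat grids with $J,K\leqslant2$. There is no constraint when $J=K=1$, and Lemma A.1 covers $J+K=3$. Let $J=K=2$.

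**Step 1.** ($\mathcal V$ is convex). If $\Delta\geqslant0$, then $\mathcal V=\mathcal E$ by Lemma A.2(iv). Suppose that $\Delta<0$. Take $m^0,m^1\in\mathcal V$, let $S\subset\mathcal E$ be the segment joining them, and define
$$
\Lambda:=\{\lambda\geqslant1:\ D(\lambda m)>0\text{ for all }m\in S\}.
$$
The sets $\{m\in S:D(\lambda m)>0\}$ are open in $S$. By Lemma A.2 they increase with $\lambda$ and cover $S$. Compactness of $S$ shows that $\Lambda$ is a nonempty half-line, relatively open in $[1,\infty)$.

Let $\lambda_*:=\inf\Lambda$. For $\lambda>\lambda_*$, the segment $\lambda S$ lies in $\mathcal V$. By Lemma A.4, $\Phi^{-1}\circ D$ is locally concave on it, hence concave. Therefore
$$
D(\lambda m)\geqslant\min\{D(\lambda m^0),D(\lambda m^1)\},\qquad m\in S.
$$
This inequality persists at $\lambda=\lambda_*$, where the right side is positive by Lemma A.2(iii) and $m^0,m^1\in\mathcal V$. Thus $\lambda_*\in\Lambda$, and relative openness forces $\lambda_*=1$. So $S\subset\mathcal V$.

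It follows from Lemma A.4 that $\Phi^{-1}\circ D$ is concave on $\mathcal V$ whenever $\Delta\leqslant0$. By Lemma A.2, $\mathcal V$ is also closed under multiplication by $\lambda\geqslant1$.

**Step 2.** ($\mathcal M(\rho)$ is the closure of $\mathcal V$). The closure is contained in $\mathcal M(\rho)$ by continuity. Conversely, let $m\in\mathcal M(\rho)$.

If $\Delta=0$, then $m$ is a limit of points of $\mathcal E=\mathcal V$ by Comment A.1. If $\Delta\neq0$, then $a_1<a_2$ and $b_1<b_2$. Indeed, by Lemma A.1(ii), $a_1=a_2$ would force $\tau_{1k}=\tau_{2k}$ for both $k$ and so $\Delta=0$, and the same holds for $b$. Lemma A.2 now gives $\lambda m\in\mathcal V$ for all $\lambda>1$, and we let $\lambda\downarrow1$.

Convexity, closure under dilation and the concavity inequality all pass from $\mathcal V$ to its closure. Finally, if $\Delta>0$, Lemma A.2(iv) gives $D(m)>0$ for every $m\in\mathcal M(\rho)$. ∎

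### A.3. Proof of Theorem 4.1 and Corollary 4.1

Multiplying (A.4) by $\cos s\cos t$ shows that (4.1) is (A.4) imposed at all adjacent grid points.

(i) If $T(\lambda m)$ is positive, then the strict edge conditions hold at $\lambda m$. By Lemma A.1(iii) and homogeneity, $m$ solves (4.1). Conversely, if $m$ solves (4.1), the same lemma gives the strict edge conditions at $\lambda m$ for all large $\lambda$. These make the border entries positive. Lemma A.2(ii) then makes the finitely many interior entries positive for all large $\lambda$.

(ii) Sufficiency follows from (i). For necessity, Comment A.1 and Lemma A.1(iii) show that each $m\in\mathcal M(\rho)$ is a limit of solutions of (4.1). In particular, each such $m$ solves the weak system.

(iii) If $m+cv\in\mathcal M(\rho)$ for all $c\geqslant0$, then $m/c+v$ solves the weak system, and we let $c\to\infty$. Conversely, let $v$ solve the weak system. By (ii), there is a solution $u$ of (4.1). For $\varepsilon>0$, part (i) gives $\lambda(v+\varepsilon u)\in\mathcal M(\rho)$ for some $\lambda>0$. Theorem 3.1 with weights $1$ and $c/\lambda$ gives $m+c(v+\varepsilon u)\in\mathcal M(\rho)$, and we let $\varepsilon\downarrow0$.

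For the corollary, suppose that $\mathcal M(\rho)$ contains a line with direction $v=(a,b)\neq0$. By (iii), on every finite grid both $v$ and $-v$ solve the weak system, so it holds with equality. Taking $s=t$ shows that $a$ and $b$ are constants.

If $\rho$ is not constant, it differs at two points that share a coordinate. Then $\tilde z(a,b,\cdot)$ or $z(a,b,\cdot)$ is constant on an interval. By (A.1), either $b-a\sin\tau$ or $a-b\sin\tau$ vanishes on that interval. This forces $a=b=0$, a contradiction. Conversely, if $\rho$ is constant, all nondecreasing pairs are compatible, and shifts by constants give a line. ∎

### A.4. Proof of Theorem 4.2

**Step 1.** (Sufficiency). Let $m$ satisfy (4.2). By continuity, the first inequality holds for all $w$ at almost every $y$, and the second for all $y$ at almost every $w$. By (A.2),
$$
\Psi(\sigma,\lambda z)\leqslant\lambda(\sigma z)_++h(0)|\sigma|.
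$$
So for large $\lambda$ the pair $\lambda m$ satisfies (A.3) and its counterpart in $w$. Since $P,Q\geqslant1$, the density (2.3) of $F_{\lambda m}$ is nonnegative once $\lambda^2\geqslant\sup|\partial_{yw}\tau|$.

The function $F_{\lambda m}$ is Lipschitz, and its derivative (2.2) is Lipschitz in $w$. We can therefore integrate these inequalities, which shows that all the entries of every transition matrix are nonnegative.

**Step 2.** (Necessity). Let $(a,b)\in\mathcal M(\rho)$. Both functions are monotone on $[0,1]$, hence bounded. Let $\hat a,\hat b$ be their piecewise linear interpolants on a uniform grid of mesh $\varepsilon$. The constants below do not depend on $\varepsilon$.

Take $(y,w)$ in the interior of $[y_j,y_{j+1}]\times[w_k,w_{k+1}]$. Adjacent angles differ by $O(\varepsilon)$, so Lemma A.1(i) and (A.5) give
$$
\frac{a_{j+1}-a_j}{\varepsilon}\geqslant\Psi\big(\partial_y\tau(y,w),\,z(a_j,b_l,\tau(y,w))\big)-O(\varepsilon),\qquad l=k,k+1.
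$$
As $\Psi$ is convex in $z$, we may replace $b_l$ by $\hat b(w)$. Replacing $a_j$ by $\hat a(y)$ on the right costs at most $O(\varepsilon)$ times the left side. Since the values of $\Psi$ here are bounded, we obtain
$$
\dot{\hat a}\geqslant\Psi\big(\partial_y\tau,\,z(\hat a,\hat b,\tau)\big)-O(\varepsilon)\geqslant(z\,\partial_y\tau)_++c\,|\partial_y\tau|-O(\varepsilon).
$$
Here $c>0$ is a lower bound for $h(z)-z_+$ on a symmetric bounded interval containing all the scores. The analogous inequality holds for $\hat b$.

Add $\eta y$ to $\hat a$ and $\eta w$ to $\hat b$, where $\eta>0$ is small enough that $z$ and $\tilde z$ change by at most $c$. Then choose $\varepsilon$ so that the error is below $\eta/2$. The new pair satisfies (4.2) with $\eta/2$ in place of $1$, and we multiply it by $2/\eta$. ∎

### A.5. Proof of Corollary 5.1

Suppose that (4.1) has a solution. Taking $s=t$ shows that $a$ and $b$ increase strictly. Taking $s=\tau_{jk}$ and $t=-s$ gives $a_{j+1}-a_j>-2\rho_{jk}b_k$. Use $k=1$ for odd $j$ and $k=K$ for even $j$, and sum over $j$. This gives
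$$
a_J-a_1>(J-1)\,r\,(b_K-b_1).
$$
By symmetry $b_K-b_1>(K-1)r(a_J-a_1)$. Hence $r^2(J-1)(K-1)<1$.

Conversely, under this inequality there are $\alpha,\beta>0$ with $\alpha>(J-1)r\beta$ and $\beta>(K-1)r\alpha$. Space the $a_j$ equally from $-\alpha$ to $\alpha$, and the $b_k$ equally from $-\beta$ to $\beta$. We check (A.4) for a step in $j$ at which the correlation rises from $-r$ to $r$.

For $s\leqslant t$, the difference $\tilde z(a_{j+1},b,t)-\tilde z(a_j,b,s)$ is nonincreasing in $b$, so the worst case is $b=\beta$. There $z>0$, because $\beta>r\alpha$, and so $\tilde z$ decreases in the angle by (A.1). The difference is thus smallest at $t=-s=\arcsin r$, where it equals
$$
\frac{2\alpha/(J-1)-2r\beta}{\sqrt{1-r^2}}>0 .
$$
Falling steps follow from the reflection $(b,\tau)\mapsto(-b,-\tau)$, and steps in $k$ follow by symmetry. Theorem 4.1(ii) completes the proof. ∎
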